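# How Many Observations Make Empirical Localization a Proper Scoring Rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical localization fits an unnormalized discrete model by evaluating it only at the observed states. Its objective is justified for large samples, but its average over batches of a fixed size need not be minimized by the true distribution. We ask how many observations a loss must see at once in order to be strictly proper, to use only ratios of the model at the observed states, and to reproduce the influence function of the estimator given by a deformed Bregman divergence. The answer is governed by the weight function $\xi$ of the deformation. On a space of $K\ge 9$ states, Fisher efficiency takes exactly five observations, and the robust weight $t(1-t)$ takes exactly seven. The number stays bounded as $K$ grows if and only if $\xi$ is a power times a polynomial, and we determine it for every bounded weight of this form. All other weights need more than $K/3$ observations. A loss that is both efficient and bounded needs exactly $K+2$.

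**Keywords:** Unnormalized model, Proper scoring rule, Bregman divergence, Asymptotic efficiency

## 1 Introduction

Many discrete models are specified only up to a normalization constant. For a Boltzmann machine with $m$ binary units this constant is a sum of $2^m$ terms, which puts maximum likelihood out of reach. Contrastive divergence [11] and noise contrastive estimation [12] replace the sum by simulation. Pseudo-likelihood [13] and ratio matching [14] compare each observation with neighboring states. The last two are proper scoring rules [5]: the expected loss of a single observation is minimized at the true distribution. In general they are not efficient.

Empirical localization, due to Takenouchi and Kanamori [2], uses neither simulation nor neighbors, and it can be efficient. Takenouchi [1] combined it with deformed Bregman divergences. He showed that the influence function of the resulting estimator is determined by a weight function $\xi$, with $\xi=1$ giving efficiency and $\xi(t)=t(1-t)$ giving robustness. These objectives are nonlinear in the empirical distribution, and propriety is lost. For example, the objective computed from two observations always vanishes at the uniform model, whatever the true distribution is. Its average over small batches is therefore unsuitable for training or comparing models.

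In this paper, we ask whether the same estimators can be obtained, to first order, from a loss that is exactly proper on batches of $k$ observations, and how large $k$ must be. The case $k=1$ is known to be impossible [5]. Our contributions are as follows.

- **Five observations for efficiency.** We give a strictly proper loss on five observations that uses only ratios of the model at those observations and is efficient in every smooth parametric model. Four observations never suffice when there are at least four states.
- **Classification of deformations.** For a nonconstant bounded weight $\xi(t)=t^\beta P(t)$, where $P$ is a polynomial of degree $d$ and $P(0)\neq0$, the least batch size on a large space is $d+6$, or $d+5$ if $\beta=2$. For a weight that is not a power times a polynomial, it grows linearly with the number of states.
- **Bounded losses.** Three observations suffice for a bounded strictly proper loss. A bounded efficient loss needs more observations than there are states.

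Section 2 gives the definitions. Section 3 states the main theorem, constructs the losses and settles the efficient case. Section 4 discusses related works, Section 5 treats bounded losses, and Section 6 concludes. The remaining lower bounds are proved in Appendices A and B.

## 2 Empirical localization and localized scores

### 2.1 Setup

Let $\mathcal X$ be a set of $K\ge3$ states, and write $\langle g\rangle=\sum_x g_x$. An unnormalized model is a vector $q\in(0,\infty)^{\mathcal X}$. We put $Z=\langle q\rangle$ and $\bar q=q/Z$. Products, quotients and scalar powers of vectors are taken coordinatewise. The unit vectors are $e_x$, and $\mathbf 1_A$ is the indicator vector of $A\subset\mathcal X$, with $\mathbf 1=\mathbf 1_{\mathcal X}$. For a vector $N$ and a set $A$, write

$$q^N=\prod_x q_x^{N_x},\qquad q^A=\prod_{x\in A}q_x,\qquad \partial_x=\frac{\partial}{\partial\log q_x},\qquad \partial_A=\prod_{x\in A}\partial_x .$$

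Derivatives that do not exist classically are taken in the sense of distributions in $\log q$.

A parametric model is a family $q_\theta=\exp(\psi_\theta)$ that is continuously differentiable in $\theta$ and has nonsingular Fisher information at the true value $\theta_0$. We observe $n$ independent draws from $p=\bar q_{\theta_0}$, with counts $n_x$ and empirical distribution $\tilde p$. The Jacobian matrix of $\psi_\theta$ at $\theta_0$ is denoted by $T$.

### 2.2 Deformed Bregman divergence and its weight

The empirically localized model $\tilde r_{\alpha,\theta}$ is the distribution on the observed states proportional to $\tilde p^{\alpha}q_\theta^{1-\alpha}$. The estimator of [1] minimizes $D(\tilde r_{\alpha,\theta},\tilde r_{\alpha',\theta};U,f)$ for some $\alpha\ne\alpha'$, where

$$D(p,q;U,f)=\big\langle U(f(q))-U(f(p))-U'(f(p))\{f(q)-f(p)\}\big\rangle .$$

Its weight is $\xi(t)=t\,U''(f(t))f'(t)^2$. We call any continuous function $\xi:(0,1)\to(0,\infty)$ a *weight*. Each one arises from $U(t)=t^2/2$ and $f'(t)=\sqrt{\xi(t)/t}$.

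Define a symmetric matrix $G_\xi(q)$ by

$$u^\top G_\xi(q)\,u=\big\langle \bar q\,\xi(\bar q)\,(u-\langle\bar q u\rangle)^2\big\rangle. \tag{1}$$

In this notation, the expansion in [1, Lemma 1 and Appendix A] reads

$$\hat\theta-\theta_0=\{T^\top G_\xi(p)T\}^{-1}T^\top G_\xi(p)\,(\tilde p/p)+o_P(n^{-1/2}). \tag{2}$$

### 2.3 Localized scores

**Definition 1.** A *localized score of order $k$* assigns to each count vector $N$ with $\langle N\rangle=k$ a continuously differentiable loss $s_N(q)$ that depends only on the ratios $q_x/q_y$ with $N_x,N_y>0$. Its expected value is

$$S(p,q)=\sum_N p^N\sigma_N(q),\qquad \sigma_N=\frac{k!}{\prod_x N_x!}\,s_N .$$

The score is *strictly proper* if $S(p,q)>S(p,p)$ for all positive $p,q$ that are not proportional.

We use this formula for all positive vectors $p$, so that $S$ is a homogeneous polynomial in $p$. Multiplying $S$ by $\langle p\rangle$ raises the order by one and changes nothing on probability vectors. The objective of [1], computed from $k$ observations, depends on $q$ in just the way that Definition 1 allows.

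A strictly proper score satisfies

$$\sum_N q^N\partial_x\sigma_N(q)=0\qquad\text{for all }x\text{ and }q. \tag{3}$$

Hence $\partial_xS(p,q)=\sum_N(p^N-q^N)\partial_x\sigma_N(q)$. It follows that $S$ is twice differentiable in $\log q$ at $p=q$, with Hessian

$$H_{xy}(q)=-\sum_N N_y\,q^N\partial_x\sigma_N(q). \tag{4}$$

The matrix $H$ is symmetric, positive semidefinite, continuous and homogeneous of degree $k$, and $H\mathbf 1=0$. We call the score *regular* if $H$ always has rank $K-1$.

**Definition 2.** A strictly proper localized score *represents* the weight $\xi$ if $H(q)=c(q)G_\xi(q)$ for some positive function $c$. The least order of such a score is denoted by $\kappa(\xi)$.

The next lemma gives the statistical meaning of this definition. Let $L_n(\theta)$ be the average score of $q_\theta$ over all subsets of $k$ observations.

**Lemma 1.** *Let the score be strictly proper and regular, and let $\hat\theta$ minimize $L_n$ over a sufficiently small closed ball around $\theta_0$. Then (2) holds with $H(p)$ in place of $G_\xi(p)$. The influence function agrees with that of (2) in every parametric model if and only if the score represents $\xi$. The estimator is efficient in every parametric model if and only if the score represents $\xi=1$.*

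**Proof.** We have $L_n(\theta)=\sum_N\hat p_N\sigma_N(q_\theta)$, where $\hat p_N=\tilde p^N+O(1/n)$. Thus $L_n$ converges uniformly on the ball to $S(p,q_\theta)$, whose only minimizer there is $\theta_0$. So $\hat\theta$ is consistent. By (3), the first-order condition is

$$(\psi'_{\hat\theta})^\top\sum_N(\hat p_N-\bar q_{\hat\theta}^{\,N})\,\big(\partial_x\sigma_N(q_{\hat\theta})\big)_x=0 .$$

Linearizing the monomials at $p$ and using (4) and $H\mathbf 1=0$, we obtain

$$T^\top H\{\tilde p/p-T(\hat\theta-\theta_0)\}=o_P(n^{-1/2}+\|\hat\theta-\theta_0\|).$$

The expansion follows because $T^\top HT$ is invertible.

If $H=cG_\xi$, the influence functions agree. Conversely, in the model $q_\theta=pe^{\theta u}$ the influence function is $(Hu/p)/(u^\top Hu)$. Agreement for all nonconstant $u$ makes $Hu$ parallel to $G_\xi u$ for all $u$. Both matrices have the constants as their kernel, so they are proportional. Finally, this influence function has covariance one with $u$. By the Cauchy–Schwarz inequality, it attains the Cramér–Rao bound exactly when it is proportional to $u-\langle pu\rangle=G_1u/p$. ∎

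If no weight is prescribed, the least order is easy to find.

**Proposition 1.** *No localized score of order at most two is strictly proper. There is a bounded strictly proper localized score of order three.*

**Proof.** It suffices to exclude order two. Let $q'$ differ from $q$ only at $x$, and put

$$\Delta=\sum_{y\ne x}q_y\{\sigma_{e_x+e_y}(q')-\sigma_{e_x+e_y}(q)\}.$$

Since $\sigma_{2e_x}$ is constant, $S(q,q')-S(q,q)=q_x\Delta$ and $S(q',q)-S(q',q')=-q'_x\Delta$. These cannot both be positive.

For order three, give the batch $\{x,x,y\}$ with $x\neq y$ the loss $\{q_y/(q_x+q_y)\}^2$, and give all other batches loss zero. Given that the observed set is $\{x,y\}$, the repeated state is $x$ with probability $p_x/(p_x+p_y)$. The loss is the Brier score for this event. Its expectation is therefore minimized exactly when $q_x/q_y=p_x/p_y$ for every pair. ∎

## 3 Proposed scores and statistical properties

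Our main result is the following.

**Theorem 1.** *Let $\xi$ be a weight.*

1. *If $\xi$ is constant, then $\kappa(\xi)=\min\{5,K+1\}$.*
2. *Let $\xi(t)=t^\beta P(t)$ be nonconstant, where $\beta$ is real and $P$ is a polynomial of degree $d$ with $P(0)\ne0$. Then $\kappa(\xi)\le d+6$. If $K\ge2d+7$ and $\beta$ is not a negative integer, then*
$$\kappa(\xi)=\begin{cases}d+5,&\beta=2,\\ d+6,&\beta\ne2.\end{cases}$$
3. *For every other weight, $K/3<\kappa(\xi)\le K+1$.*

A bounded weight of the form in part 2 has $\beta\geq0$, so the exact formula applies to it.

**Example 1.** For $K\ge9$, the theorem gives the following values.

| Deformation | Weight $\xi(t)$ | Least batch size |
|---|---|---|
| Efficient deformations of [1] | $1$ | $5$ |
| Density power divergence, $\beta=2$ | $t^2$ | $5$ |
| Density power divergence, $0<\beta\ne2$ | $t^\beta$ | $6$ |
| Robust deformations of [1] | $t(1-t)$ | $7$ |
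| $U=\exp$, $f(t)=t$ | $te^t$ | more than $K/3$ |
| Clipped weight, $0<t_0<1$ | $\min\{1,t/t_0\}$ | more than $K/3$ |

### 3.1 Construction of the scores

**Proof of the upper bounds in Theorem 1.** Let $\xi(t)=t^\beta P(t)$, and let $P^h(a,b)=b^dP(a/b)$. Put

$$\delta_x=\langle p\rangle\frac{p_x}{q_x}-\Big\langle\frac{p^2}{q}\Big\rangle,\qquad S(p,q)=\langle pq^{2-\beta}\rangle\sum_xp_x\,P^h(p_x,\langle p\rangle)\,q_x^{\beta}\,\delta_x^2. \tag{5}$$

This is a homogeneous polynomial of degree $d+6$ in $p$. It is invariant under scaling of $q$, and $q_x$ occurs only in monomials that contain $p_x$. Hence it is the expected value of a localized score of order $d+6$.

Since $P>0$ on $(0,1)$, we have $S\ge0$, with equality exactly when $p/q$ is constant. For a probability vector $p$ and $q=pe^{\varepsilon u}$, we have $\delta_x=-\varepsilon(u_x-\langle pu\rangle)+O(\varepsilon^2)$. Thus $H(p)=2\langle p^{3-\beta}\rangle G_\xi(p)$, and the score represents $\xi$.

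If $\beta=2$, the first factor in (5) is $\langle p\rangle$, and removing it gives order $d+5$. If $\xi=1$, the sum in (5) is divisible by $\langle p\rangle$. The quotient has order five:

$$S(p,q)=\langle pq^2\rangle\big\{\langle p\rangle\langle p^3q^{-2}\rangle-\langle p^2q^{-1}\rangle^2\big\}. \tag{6}$$

For an arbitrary weight, choose $\phi$ with $\phi''(t)=\xi(t)/t$, and take the usual Bregman score [15],

$$b_x(q)=-\phi'(\bar q_x)+\langle\bar q\phi'(\bar q)-\phi(\bar q)\rangle .$$

Its excess expected loss is $\langle\phi(p)-\phi(\bar q)-\phi'(\bar q)(p-\bar q)\rangle$. This is positive for $\bar q\ne p$ and has Hessian $G_\xi(p)$. Every monomial of $S(p,q)=p^{\mathcal X}\langle p\,b(q)\rangle$ contains all the states. So $S$ defines a localized score of order $K+1$ that represents $\xi$. ∎

**Example 2.** On an ordered batch, the efficient score (6) is

$$s(x_1,\dots,x_5;q)=\frac{q_{x_5}^2}{q_{x_1}^2}\,\mathrm I(x_1=x_2=x_3)-\frac{q_{x_5}^2}{q_{x_1}q_{x_3}}\,\mathrm I(x_1=x_2,\ x_3=x_4).$$

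The sums $\langle p^2q^{-1}\rangle$ and $\langle p^3q^{-2}\rangle$ in (6) are the normalizers of the localized models with $\alpha=2$ and $\alpha=3$. If $p$ has zeros, (6) vanishes exactly when $q$ is proportional to $p$ on the support of $p$.

**Remark 1.** For this score, $L_n$ can be computed in $O(n)$ operations from the counts. Inclusion–exclusion over coincidences among the five indices expresses it through a fixed number of sums $\sum_xn_x^iq_x^j$ over the observed states.

**Example 3.** With seven observations, the expected loss of an efficient score can also be made convex in $\log q$. Put $g=\langle p^2/q\rangle\,q/p$ and $\phi(t)=3t-\frac32t^2+\frac13t^3$. For a probability vector $p$, let

$$S(p,q)=\sum_xp_x^4\big\{\phi(g_x)+\langle p\log(q/q_x)\rangle\big\}.$$

After homogenization in $p$, this defines a localized score of order seven. Since $t\phi'(t)=1+(t-1)^3$, the function $v\mapsto\phi(e^v)$ is increasing and convex. As $\log g_x$ is convex in $\log q$, so is $S$.

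Up to a function of $p$, we have $S=\langle p^4\rangle\langle p\log g\rangle+\langle p^4\{\phi(g)-\log g\}\rangle$. Here $\langle p\log g\rangle$ is the KL divergence from $p$ to the localized model with $\alpha=2$, and its Hessian is $G_1$. The second term is minimized at $g=\mathbf 1$, where its Hessian is zero. So the score represents $\xi=1$.

### 3.2 Constraints on the Hessian

The lower bounds rest on three consequences of (3).

**Lemma 2.** *The Hessian of a strictly proper localized score of order $k$ has the following properties.*

(a) *$H_{xy}$ is a sum of continuous functions, each depending only on the coordinates in a set of size at most $k$ that contains $x$ and $y$.*

(b) *If $|A|=k$ and $y\in A$, then $\partial_AH_{xy}=0$.*

(c) *If $|A|=k-1$ and $x,y,z$ are distinct, then*
$$\partial_z\Big(\frac{\partial_AH_{xy}}{q^A}\Big)=\partial_x\Big(\frac{\partial_AH_{zy}}{q^A}\Big).$$

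**Proof.** A term of (4) vanishes unless $N_x,N_y>0$, which gives (a). By (3), we may replace $N_y$ in (4) by $N_y-\mathbf 1_A(y)$. The operator $\partial_A$ annihilates every term for which the support of $N$ does not contain $A$.

In (b), only $N=\mathbf 1_A$ remains, and its coefficient is zero. In (c), the remaining vectors are $\mathbf 1_A+e_v$ for $v\in\mathcal X$, and only $N=\mathbf 1_A+e_y$ has a nonzero coefficient. For this $N$, put $\eta=\prod_{a\in A}(N_a+\partial_a)\sigma_N$. Then $\partial_AH_{xy}=-q^Aq_y\partial_x\eta$, and likewise with $z$ in place of $x$. Both sides of (c) equal $-q_y\partial_x\partial_z\eta$. ∎

### 3.3 Efficiency requires five observations

**Proof of the lower bound in Theorem 1(1).** Suppose that a score of order $k=\min\{4,K\}$ represents $\xi=1$. Then

$$H_{xy}=-q_xq_y\,C(q)\qquad(x\ne y),$$

where $C$ is positive, continuous and homogeneous of degree $k-2$. Lemma 2(b) and Euler's identity give

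$$(\partial_x+1)(\partial_y+1)\partial_RC=0,\qquad \Big(\sum_v\partial_v-k+2\Big)C=0, \tag{7}$$

for all $x\ne y$ and all $R\subset\mathcal X\setminus\{x,y\}$ with $|R|=k-2$.

Let $b\in\mathbb C^{\mathcal X}$ be a common zero of the symbols of these operators. The sets $I=\{v:b_v\ne-1\}$ and $J=\{v:b_v\ne0\}$ cover $\mathcal X$, which has at least $k$ elements. If $|I|\ge2$ and $|J|\ge k-2$, we can choose disjoint sets $\{x,y\}\subset I$ and $R\subset J$, and the corresponding symbol is nonzero. So $|I|\le1$ or $|J|\le k-3$. Since $\langle b\rangle=k-2$, the only possibilities are

$$b=-\mathbf 1+(K+k-2)e_v,\qquad\text{or}\qquad b=2e_v\ \text{ with }k=4. \tag{8}$$

This set is finite. By the Nullstellensatz, the ideal generated by the operators in (7) contains a nonzero polynomial in each single $\partial_x$. Hence $C$ is a finite sum $\sum_bq^b\pi_b(\log q)$ with polynomials $\pi_b$. A constant-coefficient operator whose symbol is nonzero at $b$ is injective on functions of the form $q^b\pi(\log q)$. Thus only the exponents (8) occur.

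Lemma 2(c) now reads

$$\partial_z\Big(\frac{\partial_A(q_xq_yC)}{q^A}\Big)=\partial_x\Big(\frac{\partial_A(q_zq_yC)}{q^A}\Big).$$

No two vectors in (8) differ by $e_z-e_x$. So the two sides have no exponent in common, and each term on the left vanishes. It follows that $\pi_b=0$ whenever, for some admissible $x,y,z,A$,

$$\{b_z-\mathbf 1_A(z)\}\prod_{a\in A}(b+e_x+e_y)_a\ne0. \tag{9}$$

For $b=2e_v$, take $z=v$ and $A=\{x,y,z\}$. The product in (9) is then $2$. For $b=-\mathbf 1+(K+k-2)e_v$, take $y=v$ and any $A$ of size $k-1$ that omits $x$. Every factor in (9) is then nonzero. Therefore $C=0$, a contradiction. ∎

### 3.4 Robust and general weights

For a nonconstant weight, $\xi(q_x/Z)$ depends on all coordinates through $Z$, whereas Lemma 2 limits how many coordinates can interact. The difficulty is that the unknown factor $c(q)$ might cancel this dependence. Appendix A shows by a divisibility argument that no such cancellation helps for the weights in Theorem 1(2). Appendix B shows that every weight represented with $k\le K/3$ is a power times a polynomial. Together they complete the proof of Theorem 1.

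**Remark 2.** The scores of Definition 1 are not tailored to one parametric family, just as the divergences of [1] are not. A loss designed for a single family may need fewer observations. Also, efficiency here refers to $n\to\infty$ with $K$ fixed. The score in Example 2 is zero on batches without ties, and we make no claim about its accuracy for sparse samples.

## 4 Related works

### 4.1 Relation with empirical localization

The estimators of [1, 2] and the density-ratio matching estimators of Uehara et al. [3] attain efficiency by substituting an estimate of $p$ into a divergence. The idea of localization is taken from [2], and the weight $\xi$ and expansion (2) are taken from [1]. The score in Example 2 keeps their efficiency and $O(n)$ cost, and its expected value is also minimized exactly at the truth for every $n\ge5$. We know of no earlier efficient, strictly proper localized score whose order is independent of $K$.

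### 4.2 Relation with local scoring rules

Bernardo [4] showed that the logarithmic score is essentially the only proper rule that uses just the probability of one observed outcome. It requires normalization. Parry, Dawid and Lauritzen [6] and Dawid, Lauritzen and Parry [5] avoid normalization by allowing derivatives or neighboring states. The case $k=1$ of Proposition 1 is noted in [5, Section 3.2]. Lemma 2(c) plays the role of their symmetry relation for one observation [5, Corollary 2.5], and decompositions by Möbius inversion are also used there.

### 4.3 Relation with multi-observation losses

Casalaina-Martin et al. [7] introduced the number of observations as a measure of complexity in elicitation. Kimpara, Frongillo and Waggoner [8] showed that the number of draws needed to implement a given divergence equals its polynomial degree. Our problem imposes locality and scale invariance, and it minimizes over all divergences with a given influence function. The degree of any one divergence therefore gives no lower bound. Chen and Sei [9] use multi-point scores to remove the normalizing functions of minimum information copulas. Their scores also evaluate the model at unobserved points formed by recombining coordinates.

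## 5 Extension for bounded scores

If a score is bounded, replacing one observation changes $L_n$ by $O(1/n)$, uniformly over all models. Proposition 1 achieves this form of robustness with three observations. Combining it with efficiency is far more expensive.

**Theorem 2.** *The least order of a bounded localized score that represents $\xi=1$ is $K+2$.*

**Proof.** The polynomial

$$S(p,q)=p^{\mathcal X}\,\bar q^{\mathcal X}\sum_x\frac{(p_x-\langle p\rangle\bar q_x)^2}{\bar q_x}$$

has degree $K+2$ in $p$ and bounded coefficients, and each monomial contains all the states. It vanishes exactly when $q$ is proportional to $p$. Its Hessian at a probability vector $p$ is $2(p^{\mathcal X})^2G_1(p)$. This proves the upper bound.

Suppose that a bounded score of order $K+1$ represents $\xi=1$. Then $H=C\{Z\operatorname{diag}(q)-qq^\top\}$ with $C>0$. Let $F^\rho$ denote the convolution of $F$, in the variable $\log q$, with a smooth compactly supported function $\rho\ge0$. All estimates below are uniform on sets where $\max_xq_x$ is bounded.

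Integration by parts gives $(q^N\partial_x\sigma_N)^\rho=O(q^N)$. By (3) and (4),

$$H_{xx}=-\sum_{N:\,N_x\ge2}(N_x-1)q^N\partial_x\sigma_N,$$

so $H_{xx}^\rho=O(q_x^2)$. Let $y\ne z$, labelled so that $y\ne x$. Then $|H_{yz}|=Cq_yq_z\le(q_z/q_x)H_{xx}$. Hence $H_{yz}^\rho=O(q_x)$ for every $x$.

We use the following observation. Suppose that $F=\sum_{B\subset\mathcal X}F_B$, where $F_B$ depends only on the coordinates in $B$ and is $O(q^B)$. If $F=O(\min_xq_x)$, then $F_B=0$ for all $B\ne\mathcal X$. Otherwise, take a minimal $B\neq\mathcal X$ with $F_B\ne0$ and let the coordinates outside $B$ tend to zero.

Group the terms of (3) and of $H_{yz}$ by the support of $N$, and apply this observation to their convolutions. Since $\rho$ is arbitrary, both (3) and the off-diagonal part of (4) remain true when restricted to vectors $N$ of full support. These vectors are $\mathbf 1+e_y$. Writing $\sigma_y=\sigma_{\mathbf 1+e_y}$, we obtain $H_{xy}=-q^{\mathcal X}q_y\partial_x\sigma_y$ for $x\ne y$. Equivalently,

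$$\frac{\partial\sigma_y}{\partial q_x}=\Gamma:=\frac{C}{q^{\mathcal X}}\qquad\text{for all }x\ne y .$$

Thus $\sigma_y$, and hence $\Gamma$, depends only on $(q_y,Z)$. This holds for every $y$. As $K\ge3$, any two coordinates can be varied independently on the simplex $Z=1$, so $\Gamma$ is constant there. Since $\Gamma$ is homogeneous of degree $-1$, we get $\Gamma=\gamma/Z$ with $\gamma>0$. Then $\sigma_y-\gamma\log Z$ depends only on $q_y$, so $\sigma_y$ is unbounded. This is a contradiction. ∎

## 6 Conclusions

An empirically localized estimator can be reproduced, to first order, by a strictly proper loss whose batch size does not grow with the state space exactly when its weight is a power times a polynomial. On large spaces, strict propriety takes three observations, efficiency takes five, and the robust weight of [1] takes seven. Every weight outside this class requires a batch comparable in size to the state space, as does every bounded efficient loss. We have not determined the exact order for the unbounded weights in which $\beta$ is a negative integer, or the constant between $1/3$ and $1$ in Theorem 1(3).

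## Appendix A: Proof of the lower bound in Theorem 1(2)

For a nonzero continuous function $F(q)$, let $\operatorname{ord}F$ be the largest $|R|$ with $\partial_RF\ne0$. By mollification, $\partial_RF=0$ if and only if every mixed difference $\Delta_RF$, taken once in each coordinate of $R$, vanishes. By Möbius inversion, $\operatorname{ord}F\le r$ if and only if $F$ is a sum of functions of at most $r$ coordinates.

Let $F$ be symmetric and let $E\subset(0,\infty)$ be finite. On $E^{\mathcal X}$, the value of $F$ depends only on the occupation numbers $\nu_a=\#\{x:q_x=a\}$. There is a unique polynomial $F_E$ of degree at most $K$ on the hyperplane $\sum_a\nu_a=K$ that takes these values. Indeed, the products $\prod_a\binom{\nu_a}{m_a}$ with $\sum_am_a=K$ form a Lagrange basis. The next lemma is a form of the symmetrization argument of Minsky and Papert [10].

**Lemma 3.** *The degree of $F_E$ is nondecreasing in $E$, and $\operatorname{ord}F=\max_E\deg F_E$.*

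**Proof.** For $E\subset E'$, the polynomial $F_E$ is a restriction of $F_{E'}$. Averaging a function of $r$ coordinates over all permutations gives a combination of products of falling factorials of the $\nu_a$, of total degree $r$. So $\deg F_E\le\operatorname{ord}F$. Conversely, each $\nu_a$ is a sum of functions of one coordinate, and a mixed difference involves only finitely many values. Hence, if all $F_E$ have degree at most $r$, all mixed differences in $r+1$ coordinates vanish. ∎

Let $\xi(t)=\sum_{j=0}^dc_jt^{\beta+j}$ be nonconstant, with $c_0c_d\ne0$ and $\beta$ not a negative integer. Let $K\ge2d+7$, and suppose that a score of order $k\in\{d+4,d+5\}$ represents $\xi$. We show that $k=d+5$ and $\beta=2$. This suffices, since the order of a score can always be raised. Averaging the score over permutations of $\mathcal X$, we may assume that $H=cG_\xi$ with $c$ symmetric.

Put $J=\{j\in\{0,\dots,d\}:\beta+j\ne0\}$. This set contains $d$, and it omits an index only when $\beta=0$. Define the symmetric functions

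$$\tau_j=\langle q^{1+\beta+j}\rangle,\qquad M=\sum_{j\in J}c_jZ^{d-j}\tau_j-c_0Z^{d+1}\,\mathrm I(\beta=0),\qquad W=\frac{c}{Z^{2+\beta+d}},\qquad V=\frac{WM}{Z}.$$

By (1), the off-diagonal entries of $G_\xi$ are $\bar q_x\bar q_y\{\langle\bar q\xi(\bar q)\rangle-\xi(\bar q_x)-\xi(\bar q_y)\}$. Therefore

$$H_{xy}=q_xq_y\Big\{V-\sum_{j\in J}c_j\big(q_x^{\beta+j}+q_y^{\beta+j}\big)Z^{d-j}W\Big\}\qquad(x\ne y). \tag{10}$$

The functions $V$ and $Z^dW$ are homogeneous of degrees $k-2$ and $k-2-\beta$.

**Step 1: $\operatorname{ord}V\le k-2$ and $\operatorname{ord}W\le k-2$.** Let $|R|=k-1$. For distinct $x,y\notin R$, Lemma 2(a) gives $\Delta_RH_{xy}=0$. By (10),

$$\Delta_RV=g_x+g_y,\qquad g_x=\sum_{j\in J}c_jq_x^{\beta+j}\,\Delta_R(Z^{d-j}W).$$

There are at least $d+3\ge3$ states outside $R$, so $g_x=\frac12\Delta_RV$ for each of them. A nontrivial combination of at most $d+2$ distinct real powers has at most $d+1$ positive zeros. Hence $\Delta_RV=\Delta_RW=0$ wherever the coordinates outside $R$ are distinct. By continuity, this holds everywhere.

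**Step 2: $Z$ divides $W$.** Let $|E|\ge d+3$. Both sides of $Z_EV_E=W_EM_E$ have degree at most $k+d-1\le K$. They agree at all occupation vectors, so they are equal as polynomials.

The exponents $0$, $1$ and $1+\beta+j$ for $j\in J$ are distinct, so the corresponding powers are linearly independent on $E$. Thus $Z_E$ and the $(\tau_j)_E$, $j\in J$, form part of an affine coordinate system on the hyperplane. In these coordinates $M_E$ has degree $d+1$, and it equals $c_d(\tau_d)_E\ne0$ modulo $Z_E$. It follows that $Z_E$ divides $W_E$.

Put $C=W/Z>0$. Then $V_E=C_EM_E$ and $(Z^{d-j}W)_E=Z_E^{d-j+1}C_E$. By Lemma 3,

$$r:=\operatorname{ord}V=\operatorname{ord}C+d+1,\qquad \operatorname{ord}(Z^{d-j}W)=r-j. \tag{11}$$

In particular, $1\le r\le k-2$.

**Step 3: $r\le k-4$.** For $|R|=r$, put

$$v_R=\frac{\partial_RV}{q^R},\qquad w_R=\frac{\partial_R(Z^dW)}{q^R}.$$

By (11) and symmetry, these distributions are nonzero, depend only on the coordinates in $R$, and are symmetric in them. Take distinct $x,y\notin R$ and let $A=R\cup\{x,y\}$. Equations (10) and (11) give

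$$\frac{\partial_AH_{xy}}{q^A}=v_R-\gamma\,(q_x^\beta+q_y^\beta)\,w_R, \tag{12}$$

where $\gamma=(1+\beta)c_0\ne0$ if $\beta\ne0$, and $\gamma=0$ if $\beta=0$. The right side is nonzero, so Lemma 2(b) excludes $r=k-2$.

Suppose that $r=k-3$. Euler's identity gives

$$\sum_{z\in R}\partial_zv_R=v_R,\qquad\sum_{z\in R}\partial_zw_R=(1-\beta)w_R. \tag{13}$$

For $z\in R$, put $R'=(R\setminus\{z\})\cup\{x\}$. Lemma 2(c) and (12) give

$$\partial_zv_R-\gamma(q_x^\beta+q_y^\beta)\partial_zw_R=\partial_xv_{R'}-\gamma(q_z^\beta+q_y^\beta)\partial_xw_{R'}. \tag{14}$$

We first show that the terms containing $\gamma$ vanish. This is clear if $\beta=0$. Otherwise, comparing coefficients of $q_y^\beta$ gives $\partial_zw_R=\partial_xw_{R'}$, which does not depend on $q_z$. Hence $\partial_z^2w_R=0$ for all $z\in R$. So $w_R$ is a combination of the elementary symmetric polynomials $\epsilon_i$ in $(\log q_z)_{z\in R}$. Since $\sum_z\partial_z\epsilon_i=(r-i+1)\epsilon_{i-1}$, equation (13) forces $\beta=1$ and $w_R$ to be constant. The same holds for $w_{R'}$.

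In every case, then, (14) reduces to $\partial_zv_R=\partial_xv_{R'}$. Thus $\partial_z^2v_R=0$ for all $z\in R$, and $v_R$ is a nonzero polynomial in $\log q$. This contradicts (13), because differentiation lowers the degree.

**Step 4: conclusion.** By (11) and Step 3, $\operatorname{ord}C+d+1\le k-4\le d+1$. So $k=d+5$ and $C$ is a positive constant. But $C$ is homogeneous of degree $k-3-\beta-d=2-\beta$. Hence $\beta=2$. ∎

## Appendix B: Proof of the lower bound in Theorem 1(3)

Suppose that a score of order $k\le K/3$ represents $\xi$. We show that $\xi$ is a power times a polynomial. By Proposition 1, $k\ge3$. As before, we may assume that $H=cG_\xi$ with $c$ symmetric.

**Step 1: ratios of dilates of $\xi$ are rational.** For distinct $x,y,z$, put $u=e_x/q_x-e_y/q_y$ and $u'=e_x/q_x-e_z/q_z$. Since $\langle qu\rangle=\langle qu'\rangle=0$, equation (1) gives

$$\frac{c(q)}{Z}\,\xi(q_x/Z)=q_x\,u^\top H(q)\,u'. \tag{15}$$

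Fix $k+1$ coordinates at positive values $a_0,\dots,a_k$, and choose $x,y,z$ among them. By Lemma 2(a), expression (15) is a sum of functions of at most $k-1$ of the remaining $L=K-k-1\ge2k-1$ coordinates. It is also symmetric in them.

Give $j$ of the remaining coordinates the value $b+h$ and the others the value $b$, where $b,h>0$. Then $Z=Z_j:=\sum_ia_i+Lb+jh$. By symmetrization, as in Lemma 3, there are polynomials $Q_0,\dots,Q_k$ of degree at most $k-1$ such that

$$\omega_j\,\xi(a_i/Z_j)=Q_i(Z_j)\qquad(0\le i\le k,\ 0\le j\le L),$$

where $\omega_j>0$ is the value of $c/Z$. So on any arithmetic progression of $2k$ points in $(\sum_ia_i,\infty)$, the ratio $\xi(a_i/Z)/\xi(a_0/Z)$ agrees with such a quotient $Q_i/Q_0$.

Two quotients of polynomials of degree at most $k-1$ that agree at $2k-1$ points are equal. Sliding the progression one step at a time, we find that one rational function serves for the whole infinite progression. Halving the step leaves this function unchanged. By continuity of $\xi$, the ratio equals $Q_i/Q_0$ on a half-line. As the starting point is arbitrary, this holds on all of $(\sum_ia_i,\infty)$.

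Take $a_0=1$ and $a_1=\lambda$, and let the other $a_i$ tend to zero. We obtain, for each $\lambda>0$, a rational function $\rho_\lambda$ with

$$\xi(\lambda t)=\rho_\lambda(t)\,\xi(t)\qquad\text{whenever }t>0\text{ and }t+\lambda t<1. \tag{16}$$

Moreover, $k+1$ polynomials of degree at most $k-1$ are linearly dependent. Hence any $k+1$ of the functions $\xi(a_it)$ are linearly dependent near $t=0$. The complex span $\mathcal V$ of all the $\rho_\lambda$ therefore has dimension at most $k$.

**Step 2: the form of $\xi$.** Define $(\mathcal T_\lambda\varphi)(t)=\rho_\lambda(t)\varphi(\lambda t)$. By (16), $\mathcal T_\lambda\rho_\mu=\rho_{\lambda\mu}$. So the $\mathcal T_\lambda$ form a commutative group of operators on $\mathcal V$. They have a common eigenvector $\varphi\ne0$, which is a rational function, and the eigenvalue $\chi(\lambda)$ is multiplicative. Away from poles,

$$\varphi(\lambda t)\xi(\lambda t)=\chi(\lambda)\,\varphi(t)\xi(t)\qquad(t+\lambda t<1).$$

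Fixing a small $t$ with $\varphi(t)\ne0$ shows that $\chi$ is continuous at $1$. Hence $\chi(\lambda)=\lambda^\gamma$ for some $\gamma\in\mathbb C$. The function $t^{-\gamma}\varphi(t)\xi(t)$ then takes the same value at any two points, other than poles, whose sum is less than one. So it is constant on $(0,1)$.

Thus $\xi(t)=t^\beta P(t)$, where $\beta\in\mathbb C$ and $P$ is rational with $P(0)\ne0,\infty$. Since $\lambda^\beta=\lim_{t\to0}\xi(\lambda t)/\xi(t)$ is real for all $\lambda>0$, the exponent $\beta$ is real, and so is $P$.

Finally, the functions $P(\lambda t)=\lambda^{-\beta}\rho_\lambda(t)P(t)$ lie in the finite-dimensional space $P\mathcal V$, so together they have only finitely many poles. A pole $t_0\ne0$ of $P$ would produce the poles $t_0/\lambda$ for all $\lambda>0$. Therefore $P$ is a polynomial. ∎
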